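# Balancing Areas: The Optimal Order-Dependent Bias of Stochastic Extragradient

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant step, stochastic extragradient (SEG) stops short of the solution of a strongly monotone finite sum, by an amount that depends on how the $n$ components are ordered. Herding bounds the leading order-dependent coefficient by $\widetilde O(n)$. We show that it can be made independent of $n$ on every instance. Once a term common to all orders is removed, its optimal worst-case size in dimension $d$ is $\Theta(\min\{n,d\}^{3/2})$.

To pass to finite steps we prove a second-order Steinitz lemma: one order, computable in time nearly linear in $n$, keeps all partial sums and all signed areas small. For smooth nonlinear operators in fixed dimension, this determines the best plateau of a fixed order up to logarithms. In the affine case, the epoch average improves on the herding bound by a factor $n$ at every admissible step. Alternating the order with its reverse gives squared error $\widetilde O((nK)^{-4})$ after $K$ epochs, and a matching lower bound holds for all sequences of orders at small constant steps. We also strengthen the instance-wise lower bound for random reshuffling.

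## 1 Introduction

We seek the root of a finite sum of strongly monotone operators,

$$F(z^*)=0,\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad F_i:\mathbb R^d\to\mathbb R^d.$$

An epoch of SEG applies one extragradient step to each component. These steps do not commute, so their order affects the limiting error, or *plateau*.

*Ordering as Control* (Anonymous, 2027), cited below as OC, traces this effect to

$$X(\pi)=\sum_{t=1}^n M_{\pi_t}P_{t-1},\qquad P_t=\sum_{s\le t}b_{\pi_s},$$

where $b_i$ and $M_i$ are the value and Jacobian of $F_i$ at the solution. Its main theorem concerns affine components with Lipschitz constant $L$, monotonicity constant $\mu$ and $\|b_i\|\le\rho$. An order that herds the $b_i$ has order-dependent plateau $\widetilde O_d(\beta L\rho/\mu)$ at step $\beta$. On rotation-dominated instances this gains $\sqrt n\,\mu/L$ over random reshuffling. OC obtains a further factor $\sqrt n$ in the upper bound only for random offsets, smaller steps and an unproved splitting hypothesis.

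**The controllable term is an area.** Since $\sum_ib_i=0$,

$$\mathcal A(\pi):=X(\pi)+\frac12\sum_iM_ib_i=\frac12\sum_{s<t}\big(M_{\pi_t}b_{\pi_s}-M_{\pi_s}b_{\pi_t}\big).\tag{1}$$

This is a signed area of the path with increments $(M_i,b_i)$. OC's tightness example has $\|X(\pi)\|=\Omega(n)$ for all $\pi$, but that is caused by the order-free sum in (1). The area can be much smaller. We obtain four results.

- **The area does not grow with $n$.** Some order has $\|\mathcal A(\pi)\|=O(\min\{n,d\}^{3/2}L\rho)$, and this is sharp (Theorem 3).
- **The plateau drops by up to a factor $n$.** This holds on OC's whole step range, with no genericity or splitting hypothesis. The bounds cover nonlinear operators (Theorem 1).
- **The new bounds are optimal.** In fixed dimension, each term of the fixed-order bounds is necessary up to logarithms (Theorem 4).
- **Reshuffling is worse than previously shown.** Its root-mean-square error is at least of order $\beta^{3/2}n$ on every affine instance, where OC has $\beta^2n^{3/2}/\sqrt d$ (Theorem 5).

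## 2 Related Work

*Shuffled extragradient.* Emmanouilidis et al. (2024) prove squared error $\widetilde O(1/(nK^2))$ for SEG with random reshuffling (SEG-RR). Chae et al. (2024) reach $\widetilde O(1/(nK^4))$ using reversal, anchoring and an extrapolation step half the update step. This is the best strongly monotone rate listed in the survey of Emmanouilidis (2027). The half step and reversal are both used below. Reversal is due in this literature to Rajput et al. (2022); see also Shaw & Whalley (2025) and Nguyen et al. (2026). OC reverses a herded order and bounds the affine order-dependent plateau by $\widetilde O_d(\beta^2nL^2\rho/\mu)$, which corresponds to $1/(n^2K^4)$.

*Designed orders.* GraB (Lu et al., 2022) attains $\widetilde O((nK)^{-2})$ for minimization, and Cha et al. (2023) show that permutation-based SGD cannot do better in the worst case. Herding rests on the Steinitz lemma, for which see Alweiss et al. (2021), Dutta et al. (2026) and the optimal Euclidean bound of OpenAI (2026). Those results control sums and do not control areas.

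*Borrowed ideas.* The role of signed areas in noncommuting dynamics is classical (Lyons, 1998). It has been used to arrange Trotter formulas (Y.-X. Liu et al., 2019), and Z. Liu et al. (2026) optimize Trotter orders for local Hamiltonians. We run the Gaussian walk of Liu, Sah & Sawhney (2022) along state-dependent directions. We also extend to areas the signs-to-order reduction of Chobanyan (1994) and Harvey & Samadi (2014). Our topological step uses the parametrization of Hobby & Rice (1965), and its algorithmic variant follows the interval halving of Alon & Graur (2021).

## 3 Setup

Let $n\ge3$. We use the assumptions of OC.

- **(A1)** Every $F_i$ is $L$-Lipschitz.
- **(A2)** Every $F_i$ is $\mu$-strongly monotone.
- **(A3)** Every Jacobian $DF_i$ is $H$-Lipschitz. The affine case is $H=0$.

Put $\kappa=L/\mu$, and let $\rho>0$ bound $\max_i\|F_i(z^*)\|$. A step on component $i$ is

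$$\Psi_i(z)=z-\beta F_i\big(z-\alpha F_i(z)\big),\qquad 0\le\alpha\le\beta,\qquad 0<\beta\le\bar\beta:=\min\Big\{\frac1{3nL},\frac{2\mu}{9L^2}\Big\}.$$

OC's main theorem has the same cap $\bar\beta$ and takes $\alpha=\beta$. We write $z_t$ for the iterate after $t$ steps and $\hat z_t$ for the extrapolated point in step $t$.

The symbols $O$ and $\lesssim$ hide absolute constants. The symbol $\widetilde O$ also hides logarithms, and $\widetilde O_d$ also hides polynomial factors in $d$. Matrix norms are operator norms unless marked otherwise.

### 3.1 Separating the order-free bias

Set $\gamma=\alpha-\beta/2$ and $G_i(z)=F_i(z-\gamma F_i(z))$.

**Lemma 1 (Reference point).** *Each $\Psi_i$ is a contraction with factor $q=1-\beta\mu/2$. The operator $\sum_iG_i$ has a unique root $z^\circ$, and*

$$\mathcal P_{\rm EG}:=\|z^\circ-z^*\|\le\frac9{8\mu}\Big(\frac{|\gamma|C_0}n+\frac{\gamma^2H\rho^2}2\Big),\qquad C_0=\Big\|\sum_iDF_i(z^*)F_i(z^*)\Big\|.$$

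*Put $b_i=G_i(z^\circ)$ and $M_i=DF_i(z^\circ)$. Then $\|b_i\|\le2\rho$. Whenever $r\ge\max\{\|y\|,\beta\rho\}$,*

$$\Psi_i(z^\circ+y)=z^\circ+y-\beta b_i-\beta M_i\big(y-\tfrac\beta2b_i\big)+O(\beta^2L^2r+\beta Hr^2).\tag{2}$$

For affine operators and $\alpha=\beta$, this bound on $\mathcal P_{\rm EG}$ is OC's order-free floor. For $\alpha=\beta/2$ we have $z^\circ=z^*$, and the floor vanishes.

From now on $b_i$ and $M_i$ are as in Lemma 1. Let $\bar M$ be the mean of the $M_i$, and put $U_i=M_i-\bar M$. Along a sequence of components $i_1,i_2,\dots$, define

$$P_t=\sum_{s\le t}b_{i_s},\quad \bar P_t=\frac{P_{t-1}+P_t}2,\quad N_t=\sum_{s\le t}U_{i_s},\quad Q_t=\sum_{s\le t}U_{i_s}\bar P_s,\quad J_t=\sum_{s\le t}\bar P_s.$$

For one epoch, $\mathcal A(\pi)=Q_n+\bar MJ_n$.

**Plateaus.** We either repeat one order or alternate an order with its reverse. By contraction the iterates approach a periodic orbit $(z_t^\infty)$, with $\|z_t-z_t^\infty\|\le q^t\|z_0-z_0^\infty\|$. Let $\mathcal P_{\rm end}$ be the largest distance from $z^\circ$ to an epoch end of this orbit. Let $\mathcal P_{\rm avg}$ be the distance from $z^\circ$ to the mean of the orbit. Then

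$$\|z_{nK}-z^*\|\le q^{nK}\|z_0-z_0^\infty\|+\mathcal P_{\rm EG}+\mathcal P_{\rm end},$$

so $\mathcal P_{\rm end}$ plays the role of OC's order-dependent plateau.

## 4 Controlling the Signed Area

### 4.1 The plateau of an area-balanced order

Three scales appear:

$$T_1=\frac{\beta L\rho}{n\mu},\qquad T_2=\beta^2nL\rho,\qquad T_3=\frac{\beta^2H\rho^2}\mu.$$

OC's herding bound is $\widetilde O_d(nT_1)$. Put

$$\Gamma=\sqrt{d\log n}+\log n,\qquad \mathcal E=\frac{\beta^2\Gamma^2(\sqrt d\,L^2\rho+H\rho^2)}\mu\le\Gamma^2(\sqrt d\,T_1+T_3).$$

**Theorem 1 (Area-balanced SEG).** *Under (A1)–(A3) and the step conditions of Section 3, there are orders $\pi^\circ$ and $\pi$ with the following properties.*

*(a) Repeating $\pi^\circ$ gives*

$$\mathcal P_{\rm end}\lesssim\min\{n,d\}^{3/2}\,T_1+d\,\Gamma\,T_2+d^2\mathcal E=\widetilde O_d(T_1+T_2+T_3).$$

*(b) Repeating $\pi$ gives*

$$\mathcal P_{\rm avg}\lesssim\Gamma^2(\sqrt d\,T_1+T_3)=\widetilde O(d^{3/2}T_1+d\,T_3).$$

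*(c) Alternating $\pi$ with its reverse gives $\mathcal P_{\rm avg}\lesssim\mathcal E$ and $\mathcal P_{\rm end}\lesssim\Gamma T_2+\mathcal E$.*

*Given the pairs $(M_i,b_i)$, the order $\pi$ can be computed in $O(nd^2\log n)$ expected operations. An order satisfying the $\widetilde O_d$ bound in (a) can be computed in expected polynomial time.*

Operation counts refer to real arithmetic, with a scalar random draw counted as one operation.

Consider affine operators in fixed dimension, and ignore logarithms. Part (a) uses the same algorithm and output as OC. It improves OC's bound by the factor

$$\min\{n,\ 1/(\beta n\mu)\}.$$

This factor is always at least $\min\{n,\kappa\}$, and it equals $n$ for $\beta\le1/(n^2\mu)$. Part (a) also attains OC's conditional bound for generic offsets, $\beta L\rho/(\mu\sqrt n)$ at $\beta\lesssim1/(n^{3/2}L)$, on every instance. Part (b) gains the factor $n$ at all admissible steps.

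**Corollary 1 (Rate).** *Let $K\ge4$ be even, $\alpha=\beta/2$ and $\beta=8\ln(nK)/(\mu nK)\le\bar\beta$. Run schedule (c) for $K$ epochs, and let $\bar z$ be the mean of the last $2n$ iterates. Then*

$$\|\bar z-z^*\|=\widetilde O\left(\frac1{(nK)^2}\Big[\|z_0-z^*\|+\frac{d^{3/2}L^2\rho+dH\rho^2}{\mu^3}\Big]\right).$$

**Ordering inputs.** Like OC's theorem, Theorem 1 is stated for ideal data. Centered approximations of $U_i$ and $b_i$ with errors $O(L/n^2)$ and $O(\rho/n^2)$ suffice (Appendix D). For $\alpha=\beta/2$, one may therefore evaluate all values and Jacobians once, at any point within $n^{-2}\min\{\rho/L,L/H\}$ of $z^*$. This tolerance does not depend on $\beta$ or $K$.

### 4.2 Two ordering theorems

For pairs $x=(U,b)$ and $x'=(U',b')$ in $\mathbb R^{d\times d}\times\mathbb R^d$, put

$$|x|=\max\{\|U\|,\|b\|\},\qquad\omega(x,x')=\tfrac12(U'b-Ub').$$

The form $\omega$ is antisymmetric, and $\|\omega(x,x')\|\le|x||x'|$. For a word $w=x_1\cdots x_k$, define its sum, area and size by

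$$S(w)=\sum_tx_t,\qquad Z(w)=\sum_{s<t}\omega(x_s,x_t),\qquad [w]=\max\{|S(w)|,\|Z(w)\|^{1/2}\}.$$

**Theorem 2 (Second-order Steinitz lemma).** *Suppose the pairs $x_i=(U_i,b_i)$ satisfy $\|U_i\|_F\le1$, $\|b_i\|\le1$ and $\sum_ix_i=0$. In $O(nd^2\log n)$ expected operations one can order them so that every contiguous segment $w$ has $[w]\lesssim\Gamma$.*

This controls $P_t$, $N_t$ and $Q_t$ at all times. It does not control $J_n$, because the uncentered Jacobians do not sum to zero. A second rearrangement handles that term.

**Theorem 3 (Sharp total area).** *Let $a_{ij}=-a_{ji}\in\mathbb R^k$ have norm at most one. Any order can be cut into $O(k)$ segments and reassembled, with some segments reversed, into an order $\pi^\circ$ such that*

$$\Big\|\sum_{s<t}a_{\pi^\circ_s\pi^\circ_t}\Big\|\le6\min\{n,k\}^{3/2}.$$

*Moreover, the supremum of $\min_\pi\|\mathcal A(\pi)\|$ over the instances of Section 3 is $\Theta(\min\{n,d\}^{3/2}L\rho)$.*

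### 4.3 What no order can remove

**Theorem 4 (Lower bounds).** *There are absolute constants $c,c'>0$ such that the following hold for $\kappa\ge3$ and $\beta\le c\bar\beta$. In (i)–(iii), take $\alpha=\beta/2$.*

*(i) On some affine instance in $\mathbb R^2$, every fixed order has $\mathcal P_{\rm end}\gtrsim T_1$ and $\mathcal P_{\rm avg}\gtrsim T_1$.*

*(ii) On some affine instance in $\mathbb R^d$, every fixed order has $\mathcal P_{\rm end}\gtrsim\min\{n,d\}^{3/2}T_1/\kappa$.*

*(iii) On some affine instance in $\mathbb R^2$, every sequence of orders has $\limsup_K\|z_{nK}-z^*\|\gtrsim T_2$.*

*(iv) Let $H>0$, and let $d\ge3$ divide $n$. There are an instance in $\mathbb R^d$ and a unit vector $e$, neither depending on the steps, with the following property. If $\alpha\in[0,\beta]$ and $\beta\sqrt dH\rho\le\mu$, then every sequence of orders satisfies*

$$\langle e,z_t-z^*\rangle\ge\lambda^t\langle e,z_0-z^*\rangle+c'(1-\lambda^t)\,d\,T_3\qquad(t\ge n),$$

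*where $\lambda=1-2\beta\mu(1-2\alpha\mu)$.*

Take $\alpha=\beta/2$, a fixed dimension $d\ge3$ and $3\mid n$, with the parameter restrictions of Theorem 4. Then, up to logarithms, the best worst-case plateaus of a fixed order are

$$\mathcal P_{\rm end}\asymp T_1+T_2+T_3,\qquad\mathcal P_{\rm avg}\asymp T_1+T_3.$$

Part (iv) also matches Corollary 1. Start at $z_0=z^*+De$ with $D>0$. If $\beta\le1/(\mu nK)$, then $\lambda^{nK}\gtrsim1$. Otherwise $T_3\ge H\rho^2/(\mu^3n^2K^2)$. In both cases, every convex combination of $z_n,\dots,z_{nK}$ has error

$$\Omega\Big(\min\Big\{D,\ \frac{dH\rho^2}{\mu^3(nK)^2}\Big\}\Big).$$

### 4.4 Comparison with random reshuffling

For an affine instance, put $f_i=F_i(z^*)$ and assume these are not all zero. Define

$$R^2=\frac1n\sum_i\|f_i\|^2,\qquad\hat\sigma^2=\frac{\sum_i\|\bar Mf_i\|^2}{\sum_i\|f_i\|^2},\qquad\bar\mu=\lambda_{\max}\Big(\frac{\bar M+\bar M^\top}2\Big)\in[\mu,L].$$

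**Theorem 5 (Instance-wise reshuffling floor).** *There is an absolute $c>0$ such that, if $\beta\le\min\{\bar\beta,c\hat\sigma/(nL^2)\}$, the stationary epoch-end iterate of SEG-RR satisfies*

$$\mathbb E\|z^\infty-z^*\|^2\gtrsim\frac{\beta^3n^2\hat\sigma^2R^2}{\bar\mu}.$$

OC proves $\Omega(\beta^4n^3\sigma_{\min}(\bar M)^2R^2/d)$. Since $\hat\sigma\ge\sigma_{\min}(\bar M)$, the new bound is larger by at least $d/(\beta n\bar\mu)$, up to a constant. The scale $\beta^3n^2$ was known on particular instances (Safran & Shamir, 2020; Chae et al., 2024).

For the resulting gain, take $\alpha=\beta/2$ and OC's rotation-dominated regime: fixed $d$, $\hat\sigma\asymp L$, $\rho=\widetilde O(R)$ and $n\gtrsim\kappa$. Compare epoch ends in root-mean-square distance. The fixed order $\pi^\circ$ beats reshuffling by

$$\widetilde\Omega\big(\sqrt{nL/\bar\mu}\big)\ \text{ at }\beta\asymp\frac1{nL},\qquad\widetilde\Omega\big(n\sqrt{\mu/\bar\mu}\big)\ \text{ at }\beta\asymp\frac1{n^2\mu}.$$

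OC's gain is $\widetilde\Omega(\sqrt n/\kappa)$.

## 5 Limitations and Conclusion

Balancing areas as well as sums removes the dependence on $n$ from the leading order-dependent coefficient. In fixed dimension it gives the optimal plateau of a fixed order, up to logarithms.

The orders require component Jacobians, which herding does not. The bounds also depend polynomially on $d$, so they are useful when $n$ is large relative to $d$. By contrast, the rate of Chae et al. (2024) is dimension-free and needs only the mean operator to be strongly monotone.

Our lower bounds concern constant-step SEG in the stated ranges, and do not apply to variance-reduced or full-batch methods. The dependence on $d$ and on $\kappa$ in the leading term of Theorem 1(a) is sharp for each separately. We have not shown that their product is necessary. The paper contains no experiments.

## A From Sums and Areas to the Plateau

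**Proof roadmap.** This appendix bounds the plateaus in terms of $P_t,N_t,Q_t,J_t$. Appendices B and C construct the orders, and Appendix D combines these results. Appendices E and F prove the lower bounds.

For a random vector, $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. We use the Efron–Stein inequality: if $Y$ is a function of independent variables and $Y^{(i)}$ is obtained by resampling the $i$th, then $\operatorname{Var}Y\le\frac12\sum_i\mathbb E\|Y-Y^{(i)}\|^2$.

**Proof of Lemma 1.** The Jacobian of $\Psi_i$ is $I-\beta A$, where $A=DF_i(\hat z)(I-\alpha DF_i(z))$. The step conditions give $\langle Av,v\rangle\ge\frac79\mu\|v\|^2$ and $\|A\|\le\frac{10}9L$. Hence

$$\|I-\beta A\|^2\le1-\tfrac{14}9\beta\mu+\tfrac{100}{81}\beta^2L^2\le1-\beta\mu\le q^2.$$

Similarly, $|\gamma|L^2\le\mu/9$ makes $G=\frac1n\sum_iG_i$ strongly monotone with constant $8\mu/9$. So $G$ has a unique root, and $\|z^\circ-z^*\|\le\frac9{8\mu}\|G(z^*)\|$. Taylor's formula gives $\|G(z^*)\|\le|\gamma|C_0/n+\gamma^2H\rho^2/2$.

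Lipschitz continuity also gives $\|G(z^*)\|\le|\gamma|L\rho$. Thus $f_i^\circ=F_i(z^\circ)$ has norm at most $9\rho/8$. It follows that $\|b_i-f_i^\circ\|\le\beta L\rho$ and $\|b_i\|\le2\rho$.

The point extrapolated from $z^\circ+y$ is $z^\circ-\gamma f_i^\circ+\eta$, where

$$\eta=y-\tfrac\beta2f_i^\circ-\alpha\big(F_i(z^\circ+y)-f_i^\circ\big)=y-\tfrac\beta2b_i+O(\beta Lr).$$

Both this point and $z^\circ-\gamma f_i^\circ$ lie within $O(r)$ of $z^\circ$. The value of $F_i$ at the extrapolated point is therefore $b_i+M_i\eta+O(Hr^2)$. This proves (2). ∎

**Lemma 2 (Plateau bound).** *Consider a schedule of period $m\in\{n,2n\}$ made of whole epochs. Suppose that, for some $g\ge1$ and all $t\le m$,*

$$\|P_t\|\le g\rho,\qquad\|N_t\|\le\sqrt d\,gL,\qquad\|Q_t\|\le\sqrt d\,g^2L\rho.\tag{3}$$

*Put $\mathcal E_g=\beta^2g^2(\sqrt dL^2\rho+H\rho^2)/\mu$. Then*

$$\mathcal P_{\rm avg}\lesssim\frac{\beta\|Q_m\|}{n\mu}+\mathcal E_g,\qquad\mathcal P_{\rm end}\lesssim\frac{\beta\|Q_m\|}{n\mu}+\frac{\beta\|J_m\|}n+gT_2+\mathcal E_g.$$

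*Proof.* We construct an approximate orbit and compare it with the true one. Component data are indexed by time.

*The slow part.* Since $\|I-\beta\bar M\|<1$, the recursion

$$v_t-v_{t-1}=-\beta\bar M(v_{t-1}-\bar P_t)$$

has a unique $m$-periodic solution. Summing over a period shows that its mean is $J_m/m$, which has norm at most $g\rho$.

Let $B=\max_t\|v_{t-1}-\bar P_t\|$. Any two times are at cyclic distance at most $n$, so any two values of $v$ differ by at most $\beta nLB\le B/3$. Thus $B\le B/3+2g\rho$, which gives

$$B\le3g\rho,\qquad\|v_t\|\le\|J_m\|/m+3\beta nLg\rho\le2g\rho.\tag{4}$$

*The approximate orbit.* For $0\le t\le m$, put

$$\chi_t=Q_t-N_tv_t,\qquad y_t=\beta(v_t-P_t)+\beta^2\chi_t.$$

By (3), $\|\chi_t\|\le3\sqrt dg^2L\rho$. Since $\|U_i\|\le2L$, we also have $\|\chi_t\|\le6mLg\rho$. The second bound gives $\|y_t\|\le7\beta g\rho$.

The increments of $\chi$ are

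$$\chi_t-\chi_{t-1}=-U_t(v_{t-1}-\bar P_t)-N_t(v_t-v_{t-1}).$$

Also $y_{t-1}-\frac\beta2b_t=\beta(v_{t-1}-\bar P_t)+\beta^2\chi_{t-1}$. Together these give the exact identity

$$y_t-\Big[y_{t-1}-\beta b_t-\beta M_t\big(y_{t-1}-\tfrac\beta2b_t\big)\Big]=\beta^3M_t\chi_{t-1}-\beta^2N_t(v_t-v_{t-1}).$$

The right side is $O(\beta^3\sqrt dg^2L^2\rho)$. Applying (2) with $r=7\beta g\rho$, we obtain

$$\|\Psi_{i_t}(z^\circ+y_{t-1})-z^\circ-y_t\|\le\delta,\qquad\delta=O(\beta\mu\mathcal E_g).$$

*Comparison.* Let $e_t=\|z_t^\infty-z^\circ-y_t\|$. Contraction gives $e_t\le qe_{t-1}+\delta$. Since $y_m-y_0=\beta^2Q_m$, periodicity gives $e_0\le e_m+\beta^2\|Q_m\|$. Using $1-q^m\ge\beta n\mu/4$, we conclude that

$$\max_te_t\le\frac\delta{1-q}+\frac{\beta^2\|Q_m\|}{1-q^m}\lesssim\mathcal E_g+\frac{\beta\|Q_m\|}{n\mu}.$$

It remains to evaluate $y_t$. We have $\beta^2\|\chi_t\|\lesssim\mathcal E_g$. The sequences $v_t$ and $P_t$ both have mean $J_m/m$, which proves the bound on $\mathcal P_{\rm avg}$. At epoch ends $P_t=0$, so (4) proves the bound on $\mathcal P_{\rm end}$. ∎

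## B The Second-Order Steinitz Lemma

Write $w^R$ for the reverse of a word. The definitions give

$$Z(ww')=Z(w)+Z(w')+\omega(S(w),S(w')),\qquad Z(w^R)=-Z(w).\tag{5}$$

Consequently $[ww']\le[w]+[w']$ and $[w^R]=[w]$.

We use two published facts.

*Gaussian walk* (Liu, Sah & Sawhney, 2022, Lemma 2.2 of the arXiv version). For each $\varsigma>0$ there is an explicit Markov kernel on $\mathbb R$ with steps in $\{0,\pm1\}$. On each coset of $\mathbb Z$, the weights $e^{-u^2/(2\varsigma^2)}$ are stationary for it. If $\varsigma\ge1/2$, a zero step has probability at most $e^{-\varsigma^2}$ from every state.

*Gaussian norms* (Davidson & Szarek, 2001). A standard Gaussian $d\times d$ matrix has norm above $2\sqrt d+s$ with probability at most $e^{-s^2/2}$. The same holds for a standard Gaussian vector in $\mathbb R^d$.

**Lemma 3 (Signing sums and areas).** *Let $x_t=(U_t,b_t)$ and $v_t\in\mathbb R^d$ satisfy $\|U_t\|_F,\|b_t\|,\|v_t\|\le1$ for $t\le n$. There is $h=O(\Gamma)$ such that one randomized pass finds, with probability at least $1/2$, signs $\epsilon_t\in\{\pm1\}$ with*

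$$|S^\epsilon_t|\le h,\qquad\|Z^\epsilon_t\|\le h^2,\qquad\Big\|\sum_{s\le t}\epsilon_sv_s\Big\|\le h\qquad(t\le n).$$

*Here $S_t^\epsilon$ and $Z_t^\epsilon$ are the sum and area of the word $(\epsilon_1x_1)\cdots(\epsilon_tx_t)$.*

*Proof.* Put $\ell=\ln(18n)$, $\tau^2=5\ell$ and $r=\tau(2\sqrt d+\sqrt{2\ell})$. The state is

$$\xi=(A,V,Y,\theta)\in(\mathbb R^{d\times d}\times\mathbb R^d)\times\mathbb R^d\times\mathbb R^d\times\mathbb R,$$

with the entrywise Euclidean inner product and norm $\|\cdot\|_2$. Start from $\xi_0\sim N(0,\tau^2I)$. At time $t$, define

$$f(\xi)=\big(x_t,\ v_t,\ \omega(A,x_t)/r,\ 1\big),\qquad u(\xi)=\frac{\langle\xi,f(\xi)\rangle}{\|f(\xi)\|_2^2},\qquad\varsigma(\xi)=\frac\tau{\|f(\xi)\|_2}.$$

Draw a step $\epsilon_t$ of the Gaussian walk with parameter $\varsigma(\xi_{t-1})$ from the point $u(\xi_{t-1})$. Set $\xi_t=\xi_{t-1}+\epsilon_tf(\xi_{t-1})$.

*The state remains Gaussian.* Since $\omega(x_t,x_t)=0$, we have $f(\xi+jf(\xi))=f(\xi)$ for every $j$. Hence $\phi(\xi)=\xi+f(\xi)$ satisfies $\phi^j(\xi)=\xi+jf(\xi)$ for $j\in\mathbb Z$. The map $\phi$ is an affine shear, so it preserves Lebesgue measure.

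Along an orbit of $\phi$, the parameter $\varsigma$ is constant and $u$ increases by one at each step. The density $p$ of $N(0,\tau^2I)$ is proportional to $e^{-u^2/(2\varsigma^2)}$ on that orbit. If $\xi_{t-1}$ has density $p$, then $\xi_t$ has density

$$\sum_{\epsilon\in\{0,\pm1\}}p(\phi^{-\epsilon}\xi)\,\Pr[\text{step }\epsilon\text{ from }u(\xi)-\epsilon]=p(\xi),$$

by stationarity on cosets.

*Success probability.* Call a state good if $|A|,\|V\|,\|Y\|\le r$. Each $\xi_t$ is bad with probability at most $4e^{-\ell}$. At a good state $\|f\|_2^2\le5$, so a zero step has probability at most $e^{-\ell}$. Thus all states are good and all steps are nonzero, except with probability at most $(5n+4)e^{-\ell}\le1/2$.

On this event, telescoping gives

$$S_t^\epsilon=A_t-A_0,\qquad\sum_{s\le t}\epsilon_sv_s=V_t-V_0,\qquad Z_t^\epsilon=r(Y_t-Y_0)-\omega(A_0,S_t^\epsilon).$$

The three bounds follow with $h=2r$. ∎

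**Proof of Theorem 2.** Number the items in their current order. Let $S_t$ and $Z_t$ be the sum and area of the first $t$ items, and suppose every prefix has size at most $g>0$. We construct an order whose prefixes have size at most $g/2+2h$.

Apply Lemma 3 with $v_t=\omega(S_{t-1},x_t)/g$. Then $W_t=\sum_{s\le t}\epsilon_s\omega(S_{s-1},x_s)$ has norm at most $gh$. Antisymmetry gives

$$\sum_{r<s\le t}(\epsilon_r+\epsilon_s)\,\omega(x_r,x_s)=W_t+\sum_{r\le t}\epsilon_r\omega(x_r,S_t-S_r)=2W_t+\omega(S_t^\epsilon,S_t).$$

Let $w_t^\pm$ be the subword of the first $t$ items that have sign $\pm1$. Expanding the indicators $(1\pm\epsilon_s)/2$ yields

$$S(w_t^\pm)=\tfrac12(S_t\pm S_t^\epsilon),\qquad Z(w_t^\pm)=\tfrac14\Big(Z_t+Z_t^\epsilon\pm\big(2W_t+\omega(S_t^\epsilon,S_t)\big)\Big).$$

These have norms at most $(g+h)/2$ and $(g^2+3gh+h^2)/4$.

Take $w_n^+(w_n^-)^R$ as the new order. The sums of its two parts are opposite, so by (5) its total area is $Z(w_n^+)-Z(w_n^-)=W_n$.

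A prefix $u$ of the new order either equals some $w_t^+$ or has complementary suffix $(w_t^-)^R$ for some $t\ge0$. In the second case, $S(u)=-S(w_t^-)$ and $Z(u)=W_n+Z(w_t^-)$. In both cases,

$$|S(u)|\le\frac{g+h}2,\qquad\|Z(u)\|\le\frac{g^2+7gh+h^2}4\le\Big(\frac g2+2h\Big)^2.$$

Initially we may take $g=n$. After $\lceil\log_2n\rceil$ rounds we have $g\le4h+1$.

For a segment $w$, choose prefixes $u,u'$ with $uw=u'$. Then $S(w)=S(u')-S(u)$ and $Z(w)=Z(u')-Z(u)-\omega(S(u),S(u'))$. Hence $[w]\le2g$.

A signing pass and its verification cost $O(nd^2)$ operations. Repeating failed passes at most doubles the expected cost. ∎

## C Cancelling the Total Area

Relabel the given order as $1,\dots,n$. Put $p_i=i-(n+1)/2$ and $n'=\lfloor n/2\rfloor$. For $s\in[-1,1]^{n'}$, give item $i$ the key

$$y_i=s_jp_i\qquad\text{if }i\in\{j,n+1-j\},\quad j\le n'.$$

A middle item, if there is one, has key zero.

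Suppose $\{1,\dots,n'\}$ is divided into $B$ intervals, called blocks. Suppose each block is either a singleton declared *loose* or has $s\equiv1$ or $s\equiv-1$. Call the two items of a loose singleton loose, and all other items *firm*.

Firm keys are distinct members of $\{p_1,\dots,p_n\}$. Sorting the firm items produces at most $2B+1$ segments of the given order, some reversed. Inserting a loose item adds at most two segments. Sorting all items therefore produces $O(B)$ segments. This remains true if each key is perturbed by at most $1/4$.

**Proof of Theorem 3.** For a unit vector $u\in\mathbb R^{k+1}$, divide $[0,n']$ into consecutive intervals of lengths $n'u_l^2$, carrying the signs of the $u_l$. Let $s_j(u)$ be the integral of this sign function over $[j-1,j]$. The map $u\mapsto s(u)$ is continuous and odd.

Declare $j$ loose if $(j-1,j)$ contains a division point. There are then at most $2k+1$ blocks and at most $2k$ loose items.

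Add independent uniform noise $\eta_i\in[-1/4,1/4]$ to the keys and sort. The pair sum of the resulting order is

$$\Sigma=\sum_{i<j}a_{ij}\operatorname{sgn}(y_j+\eta_j-y_i-\eta_i).$$

Its expectation is a continuous odd map from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$. By the Borsuk–Ulam theorem it vanishes at some $u$. Fix this $u$.

Call two items neighbours if their keys differ by less than $1/2$. Almost surely, the noise affects only the relative order of neighbours. Two firm items are never neighbours, and a loose item has at most one firm neighbour. So at most $\min\{n,4k\}$ items have neighbours, and each has at most $\min\{n,2k\}$.

Resampling $\eta_i$ changes $\Sigma$ by at most twice the number of neighbours of $i$. By Efron–Stein,

$$\mathbb E\|\Sigma\|^2\le2\min\{n,4k\}\min\{n,2k\}^2\le32\min\{n,k\}^3.$$

Some realization gives the required order.

*Application to $\mathcal A$.* Take $k=2d$ and

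$$a_{ij}=\Big(\frac{U_jb_i-U_ib_j}{8L\rho},\ \frac{b_i-b_j}{4\rho}\Big).\tag{6}$$

Since $\sum_ib_i=0$, the pair sum equals $\big(Q_n/(4L\rho),\,J_n/(2\rho)\big)$. Hence $\pi^\circ$ satisfies

$$\|Q_n\|+L\|J_n\|\lesssim\min\{n,d\}^{3/2}L\rho.\tag{7}$$

This bounds $\mathcal A(\pi^\circ)=Q_n+\bar MJ_n$.

*Sharpness.* The simplex vectors $\Delta_l=\rho(e_l-\mathbf 1/k)$, $l\le k$, lie in a space of dimension $k-1$ and sum to zero. For real weights $w_l$ with mean $\bar w$,

$$\Big\|\sum_lw_l\Delta_l\Big\|^2=\rho^2\sum_l(w_l-\bar w)^2.\tag{8}$$

Let $k=\min\{n,d+1\}$. Take $F_l(z)=Lz+\Delta_l$ for $l\le k$, and $F_l(z)=Lz$ otherwise. Then $z^\circ=0$ and $\mathcal A(\pi)=-L(1-\gamma L)\sum_{l\le k}t_l\Delta_l$, where $t_l$ is the position of item $l$. These positions are distinct integers, so $\sum_l(t_l-\bar t)^2\ge k(k^2-1)/12$. Now (8) gives the lower bound. ∎

**Lemma 4 (Algorithmic variant).** *Suppose the $b_i$ sum to norm at most $g\rho$ on every segment of a given order. In polynomial time one can reassemble it from $O(d\log n)$ segments, some reversed, so that $\|J_n\|\lesssim d^2g\rho\log n$.*

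*Proof.* We maintain the $d$ linear equations $\sum_iy_ib_i=0$, with $s$ constant on each block. Start with one active block and $s=0$.

In each round, halve every active block that is not a singleton. While more than $d$ blocks are active, move their values along a nonzero direction that preserves the equations, until some value reaches $\pm1$. Deactivate that block.

Each round adds at most $d$ blocks. After $\lceil\log_2n\rceil$ rounds, at most $d$ blocks are active and all of them are singletons. Declare them loose, and sort by the keys to obtain an order $\pi'$.

The multiset of keys differs from $\{p_1,\dots,p_n\}$ in at most $2d$ entries and lies in $[p_1,p_n]$. So $|y_{\pi'_t}-p_t|\le2d$ for every $t$. This difference is constant on each of the $O(d\log n)$ segments. The claim follows from

$$J_n=-\sum_tp_tb_{\pi'_t}=\sum_t(y_{\pi'_t}-p_t)\,b_{\pi'_t}.\qquad∎$$

## D Proof of Theorem 1

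Apply Theorem 2 to the pairs $\big(U_i/(2\sqrt dL),\,b_i/(2\rho)\big)$, and call the resulting order $\pi$. Before normalization, the area of a prefix is $Q_t-\frac12N_tP_t$. Therefore $\pi$ satisfies (3) with $g=O(\Gamma)$.

*Part (b).* Apply Lemma 2, using $\|Q_n\|\lesssim\sqrt d\,\Gamma^2L\rho$.

*Part (c).* During the reversed epoch, for $1\le s\le n$,

$$P_{n+s}=-P_{n-s},\qquad N_{n+s}=-N_{n-s},\qquad\bar P_{n+s}=-\bar P_{n+1-s}.$$

Hence $Q_{n+s}=Q_{n-s}$ and $J_{n+s}=J_{n-s}$. So (3) holds over both epochs, and $Q_{2n}=J_{2n}=0$. Apply Lemma 2 with $m=2n$.

*Part (a).* Apply Theorem 3 to $\pi$ with the array (6). Every segment of $\pi^\circ$ is a concatenation of $O(d)$ segments of $\pi$, some reversed. By subadditivity of $[\cdot]$, (3) holds with $g=O(d\Gamma)$. Lemma 2 and (7) give the claim.

*Polynomial time.* Use Lemma 4 in place of Theorem 3. Then (3) holds with $g=O(d\Gamma\log n)$, and $\|Q_n\|+L\|J_n\|=\widetilde O_d(L\rho)$. Lemma 2 gives $\mathcal P_{\rm end}=\widetilde O_d(T_1+T_2+T_3)$. ∎

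**Approximate inputs.** Each of $P_t,N_t,Q_t,J_t$ is a sum of $O(n^2)$ terms that are linear or bilinear in the data. The errors allowed in Section 4.1 change them by $O(\rho)$, $O(L)$, $O(L\rho)$ and $O(\rho)$, respectively. So (3) and (7) survive with larger constants. The identities in part (c) hold exactly for any order.

**Proof of Corollary 1.** Here $z^\circ=z^*$, so

$$\|\bar z-z^*\|\le q^{n(K-2)}\big(\|z_0-z^*\|+\mathcal P_{\rm end}\big)+\mathcal P_{\rm avg}.$$

We have $q^{n(K-2)}\le e^{-\beta\mu nK/4}=(nK)^{-2}$. Insert part (c), and use $T_2\le\rho/L\le L^2\rho/\mu^3$. ∎

## E Lower Bounds for All Orders

We prove Theorem 4. All four instances have $z^*=0$. In (i) and (iii), identify $\mathbb R^2$ with $\mathbb C$ and write $F_j(z)=M_jz+b_j$.

**Part (i).** Take $M_1=\mu+\mathrm iL/2$, $M_2=\mu-\mathrm iL/2$, and $M_j=\mu$ otherwise. Take $b_2=-\rho$, $b_3=\rho$, and $b_j=0$ otherwise.

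Fix an order, with components 1 and 2 at times $t_1$ and $t_2$. Then $\bar P_{t_1}\in\{0,\pm\rho\}$ and $\bar P_{t_2}=\pm\rho/2$. So $\theta=(\bar P_{t_1}-\bar P_{t_2})/(2\rho)$ is real, with $1/4\le|\theta|\le3/4$.

Work on the limiting orbit. Put $B=\beta\rho+\max_t|z_t|$ and $\eta=\beta(n\mu+L)$. Both $\eta$ and $\kappa\eta/n$ are $O(c)$. Since $\beta\sum_j|M_j|\le\eta$,

$$z_t=z_0-\beta P_t+O(\eta B),\qquad\hat z_t=z_0-\beta\bar P_t+O(\eta B).$$

Periodicity gives $\sum_tM_{\pi_t}\hat z_t=0$. The mean $\hat z$ of the extrapolated points therefore satisfies

$$\hat z=-\frac{\mathrm iL}{2n\mu}(\hat z_{t_1}-\hat z_{t_2})=\mathrm i\theta T_1+O(\kappa\eta B/n).$$

For small $c$, the last two displays imply $B\lesssim\beta\rho+T_1$. Since $\kappa\beta\rho/n=T_1$, it follows that $\beta LB\le\kappa\eta B/n=O(cT_1)$.

Let $I=\max_t|\operatorname{Im}z_t|$. All offsets, and all but two multipliers, are real. So an update or extrapolation changes the imaginary part by $O(\beta\mu I)$, with an additional $O(\beta LB)$ at $t_1$ and $t_2$. Thus $|\operatorname{Im}(z_t-\hat z)|=O(cI+cT_1)$ for all $t$.

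This first gives $I\lesssim T_1$, and then $\operatorname{Im}z_t=(\theta+O(c))T_1$ for all $t$. Both lower bounds follow.

**Part (ii).** Use the simplex instance of Appendix C, with $k=\min\{n,d+1\}$ and slope $\mu$ in place of $L$. With $\lambda=1-\beta\mu(1-\beta\mu/2)$,

$$z_0^\infty=-\frac{\beta(1-\beta\mu/2)}{1-\lambda^n}\sum_{l\le k}\lambda^{n-t_l}\Delta_l.$$

The weights $\lambda^{n-t_l}$ are pairwise separated by $\Omega(\beta\mu)$. By (8), the sum has norm $\Omega(\beta\mu\rho k^{3/2})$. Since $1-\lambda^n\le\beta n\mu$, we obtain $\|z_0^\infty\|\gtrsim k^{3/2}\beta\rho/n$.

**Part (iii).** Take $M_j=M:=\mu+\mathrm iL/2$ for all $j$. Take $b_1=\rho$, and $b_j=-\rho/(n-1)$ otherwise. The multiplier of one step is

$$1-\beta M+\beta^2M^2/2=e^\zeta,\qquad|\zeta|\asymp|\operatorname{Im}\zeta|\asymp\beta L.$$

Let $x_k$ be $(n+1)/2$ minus the position of component 1 in epoch $k$, counting epochs from zero. With $p_t=t-(n+1)/2$, the epoch map is

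$$z_{n(k+1)}-e^{n\zeta}z_{nk}=B\,g(x_k),\qquad g(x)=\frac1\zeta\Big(e^{\zeta x}-\frac1n\sum_te^{\zeta p_t}\Big).\tag{9}$$

Here $B=-\beta(1-\beta M/2)\frac{n\rho}{n-1}\zeta e^{\zeta(n-1)/2}$, so $|B|\asymp\beta^2L\rho$. Since $n|\zeta|=O(c)$,

$$g(x)=x+\frac\zeta2\Big(x^2-\frac{n^2-1}{12}\Big)+O(|\zeta|^2n^3).$$

Put $\varepsilon=\limsup_k|z_{nk}|$, which is finite by contraction. If $|x_k|\ge n/5$ infinitely often, then $|g(x_k)|\gtrsim n$ at those epochs. So (9) gives $\varepsilon\gtrsim|B|n\asymp T_2$.

Otherwise, for all large $k$ we have $(n^2-1)/12-x_k^2\ge n^2/30$. Then $\operatorname{Im}g(x_k)$ has a fixed sign and modulus $\Omega(\beta Ln^2)$. Averaging (9) over $k$ gives $|1-e^{n\zeta}|\,\varepsilon\gtrsim|B|\beta Ln^2$. Since $|1-e^{n\zeta}|\lesssim\beta nL$, we again obtain $\varepsilon\gtrsim T_2$.

**Part (iv).** Let $\psi(s)=Hs^2/2$ on $[0,\mu/H]$, continued along its tangent line afterwards. Put $\varphi(x)=\psi(\|x\|)$. Its gradient is $H$-Lipschitz and has norm at most $\mu$. With $\nu=2\mu$ and $z=(x,y)\in\mathbb R^{d-1}\times\mathbb R$, define

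$$F_i(x,y)=\big(\nu x+a_i,\ \nu y-\varphi(x)\big).$$

The $a_i$ run through the $d$ simplex vectors in (8), each $n/d$ times. Every Jacobian is within $\mu$ of $2\mu I$, so (A1)–(A3) hold. Let $e$ be the $y$ direction, and index the offsets by time.

*The $x$ coordinate cannot stay small.* The update gives

$$\hat x_{t+1}-\hat x_t=-\beta(1-\alpha\nu)(\nu\hat x_t+a_t)-\alpha(a_{t+1}-a_t).$$

Sum over $j=\lfloor d/2\rfloor$ consecutive steps:

$$\hat x_{t+j}-\hat x_t+\beta\nu(1-\alpha\nu)\sum_{s=t}^{t+j-1}\hat x_s=-(1-\alpha\nu)\Big[(\beta-\alpha)a_t+\beta\!\!\sum_{t<s<t+j}\!\!a_s+\alpha a_{t+j}\Big]+O(\beta^2\mu\rho).$$

The bracket equals $\beta\sum_lw_l\Delta_l$, where $w_l\ge0$, $\sum_lw_l=j$ and $\sum_lw_l^2\ge j-1/2$. By (8), its squared norm is at least

$$\beta^2\rho^2\big(j-\tfrac12-j^2/d\big)\ge\beta^2\rho^2d/18.$$

Take norms and sum over the $n-j\ge n/2$ windows inside an epoch. Each $\|\hat x_s\|$ receives total coefficient at most $2+\beta\nu j\le3$. So the epoch mean of $\|\hat x_s\|$ is at least $c_1\sqrt d\,\beta\rho$, for an absolute $c_1\in(0,1]$.

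Now use Jensen's inequality and $\beta\sqrt dH\rho\le\mu$. In every epoch, the mean of $\varphi(\hat x_s)$ is at least $c_1^2d\beta^2H\rho^2/2$.

*This pushes $y$ in one direction.* The second coordinate satisfies

$$y_t=\lambda y_{t-1}+\beta\varphi(\hat x_t)-\alpha\beta\nu\,\varphi(x_{t-1}).$$

We have $\|x_{t-1}\|\le2\|\hat x_t\|+2\beta\rho$. Convexity and $\psi(4s)\le16\psi(s)$ then give $\varphi(x_{t-1})\le8\varphi(\hat x_t)+4H\beta^2\rho^2$. For small $c$,

$$y_t\ge\lambda y_{t-1}+\tfrac\beta2\varphi(\hat x_t)-8\beta^4\mu H\rho^2.$$

The weights $\lambda^{t-s}$ vary by at most a factor two over any two consecutive epochs. For $t\ge n$, complete epochs therefore carry at least a third of the total weight. Unrolling gives

$$y_t\ge\lambda^ty_0+\big(c_2d-8\beta\mu\big)\beta^3H\rho^2\,\frac{1-\lambda^t}{1-\lambda}$$

for an absolute $c_2>0$. Since $1-\lambda\le2\beta\mu$, the claim follows for small $c$. ∎

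## F The Random-Reshuffling Lower Bound

We prove Theorem 5, taking $z^*=0$. A step is $z\mapsto(I-\beta A_i)z-\beta g_i$, where

$$A_i=(I-\alpha M_i)M_i,\qquad g_i=(I-\alpha M_i)f_i.$$

Bars denote means. We have $\|A_i\|\le2L$, $\|I-\beta A_i\|\le q$ and $\|\bar g\|\le\beta LR$. An epoch is a random contraction $z\mapsto\Phi z+r$, so there is a unique stationary law. Generate the order by sorting independent uniform times $\tau_i\in[0,1]$.

**Variance added in one epoch.** Put $W_t=\sum_{s\le t}g_{\pi_s}$, and let $\Pi_t$ be the product of the factors $I-\beta A_{\pi_s}$ over $s>t$. Unrolling the recursion for $z_t+\beta W_t$ gives

$$r=-\beta n\bar g+\beta^2\sum_t\Pi_tA_{\pi_t}W_{t-1}.$$

We have $\|\Pi_t-I\|\le2\beta nL$. The variance formula for sampling without replacement gives $\mathbb E\|W_t\|^2\lesssim nR^2$. Hence $r+\beta n\bar g$ differs from $\beta^2X_g$ by $O(\beta^3n^{5/2}L^2R)$ in $L^2$, where

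$$X_g=\sum_{i\ne j}\mathbf 1\{\tau_i<\tau_j\}A_jg_i.$$

Up to an additive constant, $\mathbb E[X_g\mid\tau_i]=-n\tau_i(\bar Ag_i-A_i\bar g)$. After centering, these are mutually orthogonal projections of $X_g$. Moreover,

$$\bar Ag_i-A_i\bar g=\bar Mf_i+O\big(\beta L^2(\|f_i\|+R)\big).$$

It follows that

$$\operatorname{Var}X_g\ge\frac{n^2}{12}\sum_i\|\bar Ag_i-A_i\bar g\|^2\gtrsim n^3\hat\sigma^2R^2.$$

The step cap absorbs the remainder in $r$. Thus

$$s:=(\operatorname{Var}r)^{1/2}\gtrsim\beta^2n^{3/2}\hat\sigma R.$$

**The random multiplier cannot cancel this variance.** An adjacent swap changes $\Phi$ by at most $8\beta^2L^2$. Resampling one $\tau_i$ causes at most $n$ swaps. By Efron–Stein, $\operatorname{Var}(\Phi z)\lesssim\beta^4n^3L^4\|z\|^2$ for each fixed $z$.

Now let $z$ be stationary and independent of $(\Phi,r)$, and put $\bar\Phi=\mathbb E\Phi$. We may assume $\mathbb E\|z\|^2\le\beta^3n^2\hat\sigma^2R^2/\bar\mu$, since otherwise we are done. Then

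$$\big(\mathbb E\|(\Phi-\bar\Phi)z\|^2\big)^{1/2}\lesssim s\cdot\beta nL\sqrt{\beta L^2/\bar\mu}=O(cs).$$

For small $c$ this is at most $s/2$. The law of total variance now gives

$$\operatorname{Var}z\ge\sigma_{\min}(\bar\Phi)^2\operatorname{Var}z+s^2/4.\tag{10}$$

**The variance accumulates over epochs.** The term of degree $k$ in $\bar\Phi$ is $(-\beta)^k\binom nk$ times the mean product of $k$ matrices $A_i$ with distinct random indices. Independent indices collide with probability at most $k(k-1)/(2n)$. So this mean product is within $k(k-1)(2L)^k/n$ of $\bar A^k$. Summing over $k$,

$$\|\bar\Phi-(I-\beta\bar A)^n\|\lesssim\beta^2nL^2\le\beta n\bar\mu.$$

Also $\sigma_{\min}(I-\beta\bar A)\ge1-\beta(\bar\mu+\beta L^2)\ge1-2\beta\bar\mu$. Therefore $1-\sigma_{\min}(\bar\Phi)^2\lesssim\beta n\bar\mu$. Substituting in (10),

$$\mathbb E\|z\|^2\ge\operatorname{Var}z\gtrsim\frac{s^2}{\beta n\bar\mu}\gtrsim\frac{\beta^3n^2\hat\sigma^2R^2}{\bar\mu}.\qquad∎$$
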